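\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of the Capacity Bounds for PIR over Star Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In private information retrieval (PIR) over the star graph $S_N$, one server stores all $N-1$ files and each of the other servers stores one of them. Sadeh, Gu and Tamo proved that, with non-colluding servers and zero-error retrieval, the capacity is $\Theta(N^{-1/2})$. We give a short, self-contained proof of this theorem, with slightly better constants than theirs. For the upper bound, we show that the number of bits spent on one private retrieval suffices to decode about $\sqrt{2N}$ files. For the lower bound, the user colors the files independently at random and downloads the sums of the color classes. Lastly, in a separate section, we combine the setup of the upper bound with a conditional sampling technique, recently used by Tian for regenerating codes, to show that a scheme of Yao and Jafar attains the capacity for every $N\ge 3$.
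\end{abstract}

\section{Introduction}

A private information retrieval (PIR) scheme, as defined by Chor \emph{et al.}~\cite{CGKS}, lets a user download one of $K$ files from $N$ servers. The user must always obtain the file (reliability), and no single server may learn which file it is (privacy). For long files a scheme is judged by its rate, the number of file bits obtained per downloaded bit, and the supremum of the rates is the capacity. Sun and Jafar~\cite{SJ} found the capacity when every server holds every file.

Raviv, Tamo and Yaakobi~\cite{RTY} described partial replication by a graph, in which the vertices are servers and each edge is a file kept at its two ends. Sadeh, Gu and Tamo~\cite{SGT} bounded the capacity $\mathscr{C}(G)$ for many graphs $G$ when the servers do not collude. Their bounds for complete graphs have since been improved~\cite{KMMTU,GWXZ} and are not treated here. Our subject is their theorem on the star with $N$ vertices~\cite[Theorem~16]{SGT},
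\[
\mathscr{C}(S_N)=\Theta(N^{-1/2}).
\]

The upper bound in~\cite{SGT} begins with a computation of conditional mutual informations, which bounds the answer of the center from below by a sum of maxima. It continues with the choice of a threshold that depends on the scheme, and ends with a minimization. Kong \emph{et al.}~\cite{KMMTU} sharpened the bound by combining the same inequality with a symmetrization lemma. The lower bound in~\cite{SGT} uses a block coloring of an affine plane, together with Bertrand's postulate and dummy files. Yao and Jafar~\cite{YJ} gave a scheme with one sum for each $t$-subset of the files, and proved that the capacity for four files is $5/12$. The most elementary scheme known to us is that of Shanbhag and Krishnan~\cite{SK}. It downloads a random set of files and then builds a partition into equal parts around that set, as in the partition-and-code method of Kadhe \emph{et al.}~\cite{KGHES}. This requires a divisibility condition, met by adding dummy files, and a calculation of the law of the partition.

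In this paper we shorten both halves of the proof. In each half, the query to the center is drawn first, before the desired file is specified.
\begin{itemize}
\item \emph{Upper bound.} One answer of the center can then be reused for every request. Together with $1+2+\dots+t$ answers of the $t$ cheapest leaves, it yields $t$ files once the other files are known. If $1+2+\dots+t\le K$, these answers cost no more than one retrieval, so the rate is at most $1/t$. The proof uses subadditivity of entropy once, and needs no symmetrization or minimization.
\item \emph{Lower bound.} The center receives an independent random color for each file. Privacy reduces to the fact that two independent uniform colors, out of $m$, agree with probability $1/m$. No design, permutation, divisibility condition or dummy file is needed.
\end{itemize}
The successive decoding in the first argument is the familiar acyclic argument of index coding~\cite{BBJK}, and the inequality it gives is a linear form of~\cite[Theorem~5]{SGT}. The second argument simplifies the scheme of~\cite{SK}, at a small loss in rate.

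The same setup also leads to the exact capacity of every star, which to our knowledge was known only for $K\le4$. This takes one more tool, the conditional sampling with which Tian~\cite{Tian} extended a bound of Prakash and Krishnan~\cite{PK} from linear to arbitrary regenerating codes. The short proof does not depend on it. Table~\ref{table} lists the results.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l|c|c|c|}
\hline
$\mathscr{C}(S_N)$, $K=N-1$ & In~\cite{SGT} & Here & Reference\\ \hline\hline
Upper bound & $\frac{1}{\sqrt{2N}-2}$ & $\frac{1}{\sqrt{2N}-3/2}$ & Theorem~\ref{thm-upper}\\ \hline
Lower bound & $\frac{1}{2\sqrt{K}+1}$ for $K=q^2$ & $\frac{1}{2\sqrt{K}}$ for all $K$ & Theorem~\ref{thm-lower}\\ \hline
Exact value, $K\ge2$ & -- & $\frac{t(K+t-2)}{K(K-1+t(t-1))}$ & Theorem~\ref{thm-exact}\\ \hline
\end{tabular}
\caption{Zero-error capacity of the star with non-colluding servers. Here $q$ is a prime power, and $t$ is the least positive integer with $t(t-1)\ge K-1$.}\label{table}
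\end{table}

Section~\ref{sec-model} fixes the model. Sections~\ref{sec-upper} and~\ref{sec-scheme} contain the whole proof of the theorem of Sadeh, Gu and Tamo. Section~\ref{sec-exact} determines the exact capacity, and Section~\ref{sec-conclusion} closes with some questions.

\section{Problem statement and notations}\label{sec-model}

Write $[a]=\{1,\dots,a\}$, $[a,b]=\{a,\dots,b\}$ and $X_J=(X_j)_{j\in J}$. All random variables are discrete.

Let $N\ge2$ and $K=N-1$. The files $W_1,\dots,W_K$ are independent and uniform in $\mathbb{F}_2^L$. Server $i\in[K]$, a \emph{leaf}, stores $W_i$. Server $N$, the \emph{center}, stores all the files. The user has a uniform index $\theta\in[K]$ and sends a random query $Q_i$ to each server $i$, where $(\theta,Q_{[N]})$ is independent of the files. The answer $A_i$ is a function of $Q_i$ and of the files on server $i$. A scheme must meet two conditions.

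\medskip
\textbf{Reliability:} $W_\theta$ is almost surely a function of $(\theta,Q_{[N]},A_{[N]})$.\footnote{The formula for reliability in~\cite{SGT} leaves out $\theta$, which the user knows. The capacity is the same either way. Append a uniform $r\in\mathbb{Z}_K$ to one query and $r+\theta$ to another. Then the queries determine $\theta$, while privacy and the answers are unchanged.}

\medskip
\textbf{Privacy:} For each $i\in[N]$, the query $Q_i$ is independent of $\theta$.

\medskip
Since the files are independent of $(\theta,Q_i)$, privacy says exactly that the query and the files on server $i$ carry no information about $\theta$. As in~\cite{SGT}, the \emph{rate} of a scheme is $L/D$, where
\[
D=\sum_{i=1}^N H(A_i),
\]
and the \emph{capacity} $\mathscr{C}(S_N)$ is the supremum of the rate over all schemes and all $L$.

\section{An upper bound for the PIR capacity}\label{sec-upper}

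\begin{theorem}\label{thm-upper}
If $t$ is a positive integer with $\binom{t+1}{2}\le K$, then $\mathscr{C}(S_N)\le 1/t$. In particular, $\mathscr{C}(S_N)<1/(\sqrt{2N}-3/2)$ for every $N\ge2$.
\end{theorem}

The theorem follows from one lemma, in which all the requests are served with a single answer of the center.

\begin{lemma}\label{lem-reuse}
For every scheme and every $t\in[K]$,
\[
tL\le H(A_N)+\sum_{k=1}^t\sum_{i=1}^k H(A_i).
\]
\end{lemma}

\begin{proof}
Independently of the files, draw $Q_N$, and then for each $k\in[K]$ draw $Q^k_1,\dots,Q^k_K$ from the conditional law of the leaf queries given this value of $Q_N$ and $\theta=k$. Let $\mathcal{Q}$ be the list of all these queries, and let $A_i^k$ be the answer of leaf $i$ to $Q_i^k$. Since $Q_N$ is independent of $\theta$, the conditional laws exist, and $(Q_1^k,\dots,Q_K^k,Q_N)$ is distributed as the queries of a user who wants $W_k$. Reliability and privacy therefore give
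\begin{equation}\label{eq-replay}
W_k\text{ is determined by }(\mathcal{Q},A_N,A_1^k,\dots,A_K^k),
\qquad\text{and}\qquad H(A_i^k)=H(A_i).
\end{equation}

Suppose we know $\mathcal{Q}$ and $W_{[t+1,K]}$, and receive $A_N$ and the answers $A_i^k$ with $i\le k\le t$. Then we can decode $W_t,W_{t-1},\dots,W_1$ in this order. Indeed, on reaching $W_k$ we already know $W_i$ for every $i>k$, so we can compute the missing answers $A_i^k$ ourselves. Hence
\[
tL=H\big(W_{[t]}\mid \mathcal{Q},W_{[t+1,K]}\big)\le H(A_N)+\sum_{i\le k\le t}H(A_i^k),
\]
and $H(A_i^k)=H(A_i)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-upper}]
Number the leaves so that $H(A_1)\le\dots\le H(A_K)$, and let $D'=\sum_{i=1}^K H(A_i)$. The first $k$ terms of this sum add up to at most $kD'/K$, so Lemma~\ref{lem-reuse} gives
\begin{equation}\label{eq-triangle}
tL\le H(A_N)+\frac{1+2+\dots+t}{K}\,D'\le H(A_N)+D'=D.
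\end{equation}
Thus the rate is at most $1/t$. The largest admissible $t$ satisfies $2N\le(t+1)(t+2)<(t+3/2)^2$, which gives the second claim.
\end{proof}

The following two remarks are not needed later. They show that the short argument loses nothing against the longer ones.

\begin{remark}
Let $t$ be the least integer with $\binom{t+1}{2}\ge K$, and write $K=\binom{t}{2}+\lambda t$ with $0<\lambda\le1$. Average the first inequality in~\eqref{eq-triangle} for $t-1$ and for $t$, with weights $1-\lambda$ and $\lambda$. This gives
\[
D/L\ge t-1+\lambda=K/t+(t-1)/2\ge\sqrt{2K}-1/2,
\]
which is the sharpened bound for stars in~\cite[Theorem~III.4]{KMMTU}.
\end{remark}

\begin{remark}
The proof of Lemma~\ref{lem-reuse} works in any simple graph. Take any server as the center and any $t$ of its neighbors as $1,\dots,t$, and let $W_i$ be the file it shares with $i$. Draw the queries of all other servers as above, and treat all files other than $W_1,\dots,W_t$ as known. Choosing the best $t$ gives~\cite[Theorem~5]{SGT}. The case $t=1$ says that $H(A_u)+H(A_v)\ge L$ for every edge $uv$. Summing it over all edges, or over a maximum matching, gives the general bound $\mathscr{C}(G)\le\min\{\Delta/|E|,1/\nu\}$ of~\cite[Theorem~1]{SGT}. Here $\Delta$ is the maximum degree, $E$ the edge set and $\nu$ the matching number.
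\end{remark}

\section{A retrieval scheme for the star-based PIR system}\label{sec-scheme}

\begin{theorem}\label{thm-lower}
For every positive integer $m$, we have $\mathscr{C}(S_N)\ge 1/(m-1+K/m)$. In particular, $\mathscr{C}(S_N)>1/(2\sqrt{K})$ for every $N\ge2$.
\end{theorem}

\begin{proof}
The scheme is as follows.
\begin{itemize}
\item[(a)] The user gives each file $W_i$ a uniform color $c_i\in\{0,\dots,m-1\}$. The colors are independent of each other and of $\theta$.
\item[(b)] The user sends the colors to the center. Leaf $i\ne\theta$ is asked for its file if $c_i=c_\theta$, and leaf $\theta$ is asked for its file if $c_\theta=0$. The query $Q_i$ to a leaf is the bit that says whether it is asked.
\item[(c)] For each nonzero color, the center returns the sum of the files of that color. A leaf returns its file if asked, and nothing otherwise.
\end{itemize}

\textbf{Rate:} The center sends $(m-1)L$ bits. A leaf is asked with probability $1/m$, so $H(A_i)\le H(Q_i)+H(A_i\mid Q_i)\le 1+L/m$. Hence $D/L\le m-1+K/m+K/L$, and we let $L\to\infty$. For $m=\lceil\sqrt K\,\rceil$ we have $m-1<\sqrt K$ and $K/m\le\sqrt K$, which gives the second claim.

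\medskip
\textbf{Privacy:} The colors are independent of $\theta$, and each leaf is asked with probability $1/m$ whatever the value of $\theta$.

\medskip
\textbf{Reliability:} If $c_\theta=0$, leaf $\theta$ sends $W_\theta$. Otherwise the user has the sum of the files of color $c_\theta$, and every term of that sum except $W_\theta$.
\end{proof}

For $K=q^2$ the choice $m=q$ gives $1/(2q-1)$, which exceeds the exact rate $(q+1)/(2q^2+q)$ of the affine plane scheme in~\cite{SGT}. Theorems~\ref{thm-upper} and~\ref{thm-lower} together prove the theorem of Sadeh, Gu and Tamo.

\begin{corollary}
For every $N\ge2$,
\[
\frac{1}{2\sqrt{N-1}}<\mathscr{C}(S_N)<\frac{1}{\sqrt{2N}-3/2}.
\]
In particular, $\mathscr{C}(S_N)=\Theta(N^{-1/2})$.
\end{corollary}

\section{The exact capacity of the star-based PIR system}\label{sec-exact}

The two bounds above differ asymptotically by a factor of $\sqrt2$. This section closes the gap, starting again from~\eqref{eq-replay}.

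\begin{theorem}\label{thm-exact}
Let $K=N-1\ge2$, and let $t$ be the least positive integer with $t(t-1)\ge K-1$. Then
\[
\mathscr{C}(S_N)=\frac{t(K+t-2)}{K\big(K-1+t(t-1)\big)}.
\]
In particular, $\mathscr{C}(S_N)=(1+o(1))/(2\sqrt N)$.
\end{theorem}

For $K=2,3,4,5$ the values are $2/3$, $1/2$, $5/12$ and $9/25$. The converse rests on the next lemma. It is an analogue of the bound for regenerating codes in~\cite{PK,Tian}. The copies $Y_i$ in its proof are of the kind used in~\cite{Tian}, a device that goes back to Zhang and Yeung~\cite{ZY}.

\begin{lemma}\label{lem-copy}
Let $W=(W_1,\dots,W_K)$ have independent, finitely valued coordinates, not necessarily uniform. Let $A$ be a function of $W$, and let $A_i^k$ be a function of $W_i$ for all $i,k\in[K]$. Suppose that each $W_k$ is almost surely a function of $(A,A_1^k,\dots,A_K^k)$. Then for every integer $s\ge0$,
\[
sH(W)\le\binom{s+1}{2}H(A)+s\sum_{k}H(A_k^k)+\sum_{i<k}H(A_i^k).
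\]
\end{lemma}

\begin{proof}
We use induction on $s$, the case $s=0$ being trivial. Let $s\ge1$ and $V_i=(A,W_{[i+1,K]})$. By the chain rule,
\[
h:=\sum_k H(W_k\mid V_k)=H(W\mid A)=H(W)-H(A).
\]
As in Lemma~\ref{lem-reuse}, $V_k$ and $A_1^k,\dots,A_k^k$ determine $W_k$. So for each $k$,
\[
\sum_{i=1}^{k}H(A_i^k)\ge H(W_k,A_{k-1}^k,\dots,A_1^k\mid V_k)\ge H(W_k\mid V_k)+\sum_{i=1}^{k-1}H(A_i^k\mid V_i).
\]
The last step is the chain rule in the order written, since $V_k$ and everything listed before $A_i^k$ are functions of $V_i$. Summing over $k$ gives
\begin{equation}\label{eq-step}
h+\sum_{i<k}H(A_i^k\mid V_i)\le\sum_k H(A_k^k)+\sum_{i<k}H(A_i^k).
\end{equation}

Given $W$, draw $Y_1,\dots,Y_K$ independently, with $Y_i$ following the conditional law of $V_i$ given $W_i$. Put $Y=Y_{[K]}$. The pairs $(W_i,Y_i)$ are independent, and $(W_i,Y_i)$ has the law of $(W_i,V_i)$. Hence
\[
H(W\mid Y)=h\qquad\text{and}\qquad H(A_i^k\mid Y)=H(A_i^k\mid V_i).
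\]
Conditioned on any value of $Y$, the $W_i$ are still independent and the functional relations still hold. Apply the case $s-1$ to each of these conditional laws and average. Since conditioning does not increase entropy, we get
\begin{equation}\label{eq-ind}
(s-1)h\le\binom s2H(A)+(s-1)\sum_kH(A_k^k)+\sum_{i<k}H(A_i^k\mid V_i).
\end{equation}
Now add~\eqref{eq-step} and~\eqref{eq-ind}, and substitute $h=H(W)-H(A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-exact}]
Note that $2\le t\le K$. Given a scheme, number the leaves and define $D'$ as in the proof of Theorem~\ref{thm-upper}. By~\eqref{eq-replay}, Lemma~\ref{lem-copy} applies with $A=A_N$, conditionally on each value of $\mathcal{Q}$. Average over $\mathcal{Q}$, and use
\[
H(W\mid\mathcal{Q})=KL,\qquad H(A_N\mid\mathcal{Q})\le H(A_N),\qquad H(A_i^k\mid\mathcal{Q})\le H(A_i).
\]
The ordering of the leaves gives $\sum_{i<k}H(A_i)\le\sum_k(k-1)D'/K=(K-1)D'/2$. Therefore, for every $s\ge0$,
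\begin{equation}\label{eq-family}
2sKL\le s(s+1)H(A_N)+(K-1+2s)D'.
\end{equation}
Add the cases $s=t-1$ and $s=t$, with respective weights $t(t-1)-(K-1)$ and $(K-1)-(t-1)(t-2)$. Both weights are nonnegative by the choice of $t$. The result is
\[
2K\big(K-1+t(t-1)\big)L\le 2t(K+t-2)\big(H(A_N)+D'\big),
\]
which is the required upper bound on $L/D$.

For the lower bound we recall the scheme of Yao and Jafar~\cite{YJ}. Let $b=\binom{K-2}{t-2}$ and $L=\binom{K-1}{t-1}+b$, and write $W_i(j)$ for bit $j$ of $W_i$.
\begin{itemize}
\item[(a)] For each $i\in[K]$, the user picks a uniform injection $\pi_i$ from the $t$-subsets of $[K]$ that contain $i$ into $[L]$. The injections are independent of each other and of $\theta$.
\item[(b)] The center receives all the $\pi_i$. Leaf $i\ne\theta$ receives the unordered set $\{\pi_i(T):i,\theta\in T\}$. Leaf $\theta$ receives the set of positions outside the image of $\pi_\theta$.
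\item[(c)] The center returns $\bigoplus_{i\in T}W_i(\pi_i(T))$ for every $t$-subset $T$. Each leaf returns the bits in the positions it received.
\end{itemize}

\textbf{Rate:} At most $\binom Kt+Kb$ bits are downloaded. Since $\binom{K-1}{t-1}=b\,\frac{K-1}{t-1}$ and $\binom Kt=b\,\frac{K(K-1)}{t(t-1)}$, the ratio $L/\big(\binom Kt+Kb\big)$ equals the value in the theorem.

\medskip
\textbf{Privacy:} The injections are independent of $\theta$, and each leaf receives a uniform $b$-subset of $[L]$ whatever the value of $\theta$.

\medskip
\textbf{Reliability:} For each $T\ni\theta$, the leaves supply every term of the sum for $T$ except $W_\theta(\pi_\theta(T))$, so the user recovers that bit. Leaf $\theta$ supplies the other $b$ bits of $W_\theta$.

\medskip
Finally, the asymptotic formula follows from $t=\sqrt K+O(1)$.
\end{proof}

\section{Concluding remarks and open questions}\label{sec-conclusion}

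The order of the PIR capacity of the star follows from two short arguments, reusing one answer of the center and coloring the files at random. Conditional sampling then gives the exact value. We end with two questions.
\begin{enumerate}
\item[1)] The optimal scheme of Section~\ref{sec-exact} needs files whose length is superpolynomial in $K$. What is the smallest file length at which the capacity is attained?
\item[2)] Lemma~\ref{lem-copy} uses that each leaf stores one file. Is there a version that narrows the remaining gaps for complete and complete bipartite graphs~\cite{KMMTU,GWXZ}?
\end{enumerate}

\end{document}
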